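\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hP}{\tfrac{1}{2}\log P}

\begin{document}

\title{When Does Spatial Correlation Make Delayed Channel State Information as Good as Receiver Cooperation?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Spatial correlation is known to change the value of delayed channel state information in networks with two users. This paper treats any number of users. We consider the real Gaussian broadcast channel with $M$ transmit antennas and $K$ single-antenna receivers, in which the channel matrix is a known fixed part plus fast fading that is correlated across receivers. Our results concern high signal-to-noise ratio, and they hold for almost every fixed part and almost every set of fading directions. When the receivers do not know the fading, we characterize the generalized degrees of freedom region for every eigenvalue profile of the correlation. It equals the cut-set bound: the only limit on a group of receivers is what the group could decode jointly. When the receivers know the fading and $K>M$, rank-one fading of fixed strength gives exactly $MK/(M+K-1)$ degrees of freedom, and no other correlation among fixed nondegenerate Gaussian channel vectors gives more. The same strategy shows that the single-antenna Gaussian broadcast channel with output feedback has prelog $K/r$ for almost every noise covariance of rank $r$. The key is a way to make one fixed real channel emulate every channel matrix over a finite field.
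\end{abstract}

\section{Introduction}
\label{Section:Introduction}

A transmitter in a fast-fading network usually learns the channel only after it has changed. Maddah-Ali and Tse~\cite{MAT} showed that such delayed channel state information at the transmitter (CSIT) still increases the degrees of freedom (DoF) of a broadcast channel. Their idea has since been carried to interference channels~\cite{VV,VMA} and to channels that are correlated in time~\cite{YKGY}.

Correlation in space plays a special role. Without CSIT it is invisible, since the capacity region depends only on the marginal channel to each receiver. With delayed CSIT it can be decisive. Vahid and Calderbank~\cite{VC16,VC19} showed that in the two-user erasure interference channel, one correlation makes delayed CSIT worthless while another makes it as good as instantaneous CSIT. It is natural to ask which property of the correlation decides between these outcomes when there are many users.

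A parallel question concerns correlated noise with output feedback, and goes back to an example of Dueck~\cite{Dueck} (see also~\cite{SW}). For the $K$-user Gaussian broadcast channel with one transmit antenna, Gastpar, Lapidoth, Steinberg and Wigger~\cite{GLSW} determined the high-SNR sum capacity when $K=2$. They also achieved prelog $K$ when the noise covariance has rank one and the noise variances are distinct and nonzero. Ardestanizadeh, Minero and Franceschetti~\cite{AMF} proved that rank $r$ allows a prelog of at most $K-r+1$, and constructed special covariances that attain it. These results leave open the prelog of a typical covariance of rank $1<r<K$.

We address both questions for the real broadcast channel with $M$ transmit antennas and $K$ single-antenna receivers, in terms of generalized degrees of freedom (GDoF) and for almost all channel parameters. If the receivers do not know the fading, then the GDoF region depends only on the eigenvalue exponents of the correlation matrix, and it equals the cut-set bound. For example, take $M=2$, $K=6$, and fading of variance $\mathsf{SNR}^{-1/2}$ around a fixed channel matrix. The sum GDoF is $1$ with no CSIT and $2$ with instantaneous CSIT. With delayed CSIT, it depends on the rank of the correlation matrix as follows.
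\begin{center}
\begin{tabular}{c|cccc}
rank & $6$ & $5$ & $4$ & $\leq 3$ \\ \hline
sum GDoF & $1$ & $6/5$ & $3/2$ & $2$
\end{tabular}
\end{center}
If the receivers know the fading, its statistics do not vary with the SNR, and $K>M$, then we show that rank one is a best possible correlation and we find its sum DoF. For correlated noise we again obtain the entire region, and the typical prelog with one antenna is $K/r$.

The outer-bounds use standard arguments, and our contribution is the transmission strategy. Suppose the transmitter could choose the channel vectors of its antennas. It would first send data underneath the disturbance caused by the fading. After learning the disturbance, it would point its antennas along the disturbance directions and correct all $K$ receivers at once. A fixed channel offers no such choice. We show, however, that almost every fixed real channel can emulate a collection of finite-field channels in which every matrix occurs equally often, with the disturbance quantized onto the signal constellation after it has occurred.

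The constellations are those of real interference alignment~\cite{Motahari}, whose monomials come from~\cite{CJ}. Operating on the coefficients of these monomials is an idea found in~\cite{NW,SA}, and combining uses with matched channel matrices is the idea of ergodic alignment~\cite{Nazer}. Our finite-field scheme encodes in the triangular order of zero-forcing dirty-paper coding~\cite{CS}.

\section{Problem Formulation}
\label{Section:Problem}

A transmitter with $M$ antennas wishes to send independent uniform messages $W_1,\ldots,W_K$ to receivers ${\sf Rx}_1,\ldots,{\sf Rx}_K$. At time $t$, receiver ${\sf Rx}_k$ observes the $k$th entry of
\begin{align}
Y[t] = G[t] X[t] + P^{-1/2} Z[t] \in \mathbb{R}^K.
\end{align}
Here $Z[t] \sim \mathcal{N}(0,I_K)$, and a code of length $n$ must satisfy $\frac{1}{n}\sum_t \mathbb{E}\|X[t]\|^2 \leq 1$, so that $P$ is the SNR. The channel matrix is
\begin{align}
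\label{Eq:Fading}
G[t] &= H + F D\, \Xi[t], \\
D &= \mathrm{diag}\big( P^{-\theta_1/2}, \ldots, P^{-\theta_K/2} \big), \nonumber
\end{align}
where $0 \leq \theta_1 \leq \cdots \leq \theta_K \leq \infty$ and $P^{-\infty}=0$. The matrices $H \in \mathbb{R}^{K \times M}$, $F \in \mathbb{R}^{K \times K}$ and $D$ are known to all nodes, and $H$ and $F$ do not depend on $P$. The $K \times M$ matrix $\Xi[t]$ has independent $\mathcal{N}(0,1)$ entries. Fading and noise are independent of each other, of the messages, and across time.

Each column of $G[t]$ has covariance $FD^2F^{\sf T}$. For invertible $F$, its eigenvalues are of order $P^{-\theta_1},\ldots,P^{-\theta_K}$. We say that the correlation has \emph{rank $r$ and exponent $\theta$} if $\theta_1 = \cdots = \theta_r = \theta$ and $\theta_l = \infty$ for $l>r$.

With \emph{delayed CSIT}, $X[t]$ is a function of the messages and $G^{t-1}$. With \emph{output feedback}, it is a function of the messages and $Y^{t-1}$. We consider three models.
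\begin{enumerate}
\item[(A)] \emph{Noncoherent fading}: ${\sf Rx}_k$ decodes from $Y_k^n$ alone.
\item[(B)] \emph{Coherent fading}: ${\sf Rx}_k$ decodes from $(Y_k^n,G^n)$.
\item[(C)] \emph{Correlated noise}: there is no fading, $\theta_1<\infty$, and
\begin{align}
Y[t] = H X[t] + F D Z[t].
\end{align}
\end{enumerate}
In (A) and (B) the transmitter has delayed CSIT, output feedback, or both. Our results are the same in all three cases. In (C) it has output feedback.

The capacity region $\mathcal{C}(P)$ is the closure of the set of rate-tuples achievable with vanishing error probability. The GDoF region is the closure of the set of $d \in \mathbb{R}_+^K$ for which there exist $R(P) \in \mathcal{C}(P)$ with
\begin{align}
\liminf_{P \rightarrow \infty} \frac{R_k(P)}{\hP} \geq d_k, \qquad k = 1,\ldots,K.
\end{align}
We write $d_\Sigma$ for the largest value of $\sum_k d_k$ in this region. For a set $\cA$ of receivers, the subscript $\cA$ selects the corresponding rows. Logarithms are in base $2$, the notation $O(\cdot)$ and $o(\cdot)$ refers to $P \rightarrow \infty$, and ``almost every'' refers to Lebesgue measure.

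\section{Statement of the Main Results}
\label{Section:Main}

For $0 \leq \gamma_1 \leq \cdots \leq \gamma_K \leq \infty$ and $1 \leq a \leq K$, define
\begin{align}
\label{Eq:Beta}
\beta(a) \overset{\triangle}= \sum_{l = (a-M)^+ + 1}^{a} \gamma_l,
\end{align}
and let
\begin{align}
\cD(\gamma) \overset{\triangle}= \Big\{ d \in \mathbb{R}_+^K : \sum_{k \in \cA} d_k \leq \beta(|\cA|) \text{ for all } \cA \neq \emptyset \Big\}.
\end{align}
This region is convex and symmetric, so its largest sum is $K \min_a \beta(a)/a$.

\begin{theorem}
\label{THM:Noncoherent}
For all $M$ and $K$, almost every $(H,F)$, and all $\theta_1,\ldots,\theta_K$, the GDoF region of the noncoherent fading model (A) is $\cD(\gamma)$ with $\gamma_l = \min\{\theta_l,1\}$.
\end{theorem}

\begin{theorem}
\label{THM:Coherent}
Consider the coherent fading model (B) with rank $r$ and exponent $0$, where $1 \leq r \leq K-M$. For almost every $(H,F)$,
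\begin{align}
\label{Eq:Coherent}
\frac{MK}{K + r(M-1)} \leq d_\Sigma \leq \frac{MK}{K+M-1}.
\end{align}
In particular, the two bounds agree when $r=1$. The upper bound holds for every law of $G[t]$ that is i.i.d.\ in time, does not depend on $P$, and gives each row a nondegenerate Gaussian distribution.
\end{theorem}

\begin{theorem}
\label{THM:Noise}
For all $M$ and $K$, almost every $(H,F)$, and all $\theta_1,\ldots,\theta_K$ with $\theta_1<\infty$, the GDoF region of the correlated noise model (C) is $\cD(\gamma)$ with $\gamma_l = \theta_l$.
\end{theorem}

The bound $\beta(|\cA|)$ is obtained by letting the receivers in $\cA$ pool their observations. Theorems~\ref{THM:Noncoherent} and~\ref{THM:Noise} say that there are no other constraints, although the receivers decode separately. One strategy proves achievability in all three theorems.

We now interpret the results. In model (A) with $\theta_1>0$, the GDoF region without CSIT or feedback is $\cD(\gamma_1,\ldots,\gamma_1)$, and with instantaneous CSIT it is $\cD(1,\ldots,1)$. We verify these benchmarks in Section~\ref{Section:Converse}. Theorem~\ref{THM:Noncoherent} locates delayed CSIT between them.

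\begin{corollary}
\label{Cor:Value}
In model (A) with $\theta_1>0$, the following hold for almost every $(H,F)$.
\begin{enumerate}
\item[(i)] Delayed CSIT enlarges the GDoF region if and only if $M<K$ and $\gamma_1 < \gamma_K$.
\item[(ii)] If $M<K$ and the correlation has rank $r$ and exponent $\theta \in (0,1)$, then
\begin{align}
d_\Sigma = \min \Big\{ & \frac{\theta K \min\{M,r\}}{r}, \nonumber \\
& \theta M + (1-\theta) \min\{M,K-r\} \Big\}.
\end{align}
This equals $M$, the value with instantaneous CSIT, if and only if $K \geq M+r$ and $\theta K \geq \max\{M,r\}$. In that case $d_\Sigma = M$ in model (B) as well.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\beta(1) = \gamma_1$ and $\beta(a) \geq \gamma_1 \min\{M,a\}$. If $M \geq K$, both regions in (i) are the cube $[0,\gamma_1]^K$, and if $\gamma_1=\gamma_K$, they coincide by definition. Otherwise $\beta(a)/a > \gamma_1 M/K$ for every $a$, so the sum GDoF exceeds $\gamma_1 M$.

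In (ii), $\beta(a) = \theta \min\{M,a\} + (1-\theta) \min\{M,(a-r)^+\}$. The ratio $\beta(a)/a$ does not increase on $[1,r]$, and $\beta$ is concave on $[r,K]$. Hence the ratio is smallest at $a=r$ or $a=K$. Giving $G^n$ to the receivers cannot lower $d_\Sigma$ or raise it above $M$.
\end{proof}

Thus for any fixed rank and any $\theta>0$, however small, delayed CSIT achieves the sum GDoF of instantaneous CSIT once there are enough users.

Theorem~\ref{THM:Coherent} may be compared with i.i.d.\ Rayleigh fading, for which $d_\Sigma \leq K / \sum_{k=1}^K (1/\min\{k,M\})$~\cite{MAT}. When $K=M+1$ this bound grows like $K/\ln K$, while rank-one correlation gives $K/2$.

For Theorem~\ref{THM:Noise}, take rank $r$ and exponent $1$. This is the Gaussian broadcast channel with power $P$ and a fixed noise covariance of rank $r$, and we obtain
\begin{align}
d_\Sigma = \frac{K \min\{M,r\}}{r}.
\end{align}
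When $M=1$, each receiver can divide by its entry of $H$, which gives the unit-gain channel of~\cite{GLSW,AMF}. By Fubini's theorem, \emph{the feedback prelog of that channel with noise covariance $F_0F_0^{\sf T}$ is $K/r$ for almost every $F_0 \in \mathbb{R}^{K \times r}$}.

\section{Converse Proofs}
\label{Section:Converse}

\subsection{Theorems~\ref{THM:Noncoherent} and~\ref{THM:Noise}}

We use only that all minors of $F$ are nonzero. Fix $\cA$ with $|\cA| = a$. We may assume $\gamma_a < \infty$, since otherwise there is nothing to prove. Given $X[t]$, the output $Y[t]$ is independent of the messages and the past. Fano's inequality therefore gives
\begin{align}
\label{Eq:CutSet}
\sum_{k \in \cA} R_k - \epsilon_n \leq \frac{1}{n} \sum_{t=1}^n I(X[t];Y_\cA[t]) \leq I(X;Y_\cA),
\end{align}
where $\epsilon_n \rightarrow 0$ and $X$ has the time-averaged input law, so that $\mathbb{E}\|X\|^2 \leq 1$. Let $\Phi = F_\cA D^2 F_\cA^{\sf T}$. Set $\Sigma = P^{-1} I + \Phi$ in model (A) and $\Sigma = \Phi$ in model (C).

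\begin{lemma}
\label{Lemma:Cut}
In models (A) and (C),
\begin{align}
I(X;Y_\cA) \leq \frac{1}{2} \log \frac{\det( \Sigma + H_\cA H_\cA^{\sf T})}{\det \Sigma} + O(\log \log P).
\end{align}
\end{lemma}

\begin{proof}
In (C) this is the Gaussian maximum entropy bound, since $\mathbb{E}[XX^{\sf T}] \preceq I$. In (A), let
\begin{align}
J = \big\lceil \log \max\{ 1, P\|X\|^2 \} \big\rceil, \qquad q = 2^J/P.
\end{align}
The nonnegative integer $J$ has mean $O(\log P)$, so its entropy is $O(\log\log P)$. Also $\mathbb{E}[q] \leq 4$ for $P \geq 1$.

Given $X$, the vector $Y_\cA$ is Gaussian with covariance $P^{-1}I + \|X\|^2 \Phi \succeq c\,(P^{-1}I + q\Phi)$ for a constant $c>0$. Indeed, $\|X\|^2 > q/2$ if $J \geq 1$, while $q = 1/P$ and $\Phi$ is bounded if $J=0$. Given $J$, the second moment of $Y_\cA$ is at most $P^{-1}I + q\Phi + q H_\cA H_\cA^{\sf T}$. Hence $I(X;Y_\cA|J) \leq \mathbb{E}[\psi(q)] + O(1)$, where
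\begin{align}
\psi(q) = \tfrac{1}{2} \log \det \Big( I + H_\cA^{\sf T} \big( (Pq)^{-1} I + \Phi \big)^{-1} H_\cA \Big).
\end{align}
For $q \leq 1$ we have $\psi(q) \leq \psi(1)$. For $q>1$ we have $(Pq)^{-1}I + \Phi \succeq \Sigma/q$, and so $\psi(q) \leq \psi(1) + \frac{M}{2}\log q$. Thus $\mathbb{E}[\psi(q)] \leq \psi(1) + O(1)$. Adding the entropy of $J$ completes the proof.
\end{proof}

Write $\Sigma = CC^{\sf T}$, where $C = [F_\cA D,\; P^{-1/2}I]$ in (A) and $C = F_\cA D$ in (C). By the Cauchy--Binet formula, each determinant in Lemma~\ref{Lemma:Cut} is a sum of squared $a \times a$ minors. Any $a$ columns of $[H_\cA,\; C]$ include at least $(a-M)^+$ columns of $C$, so
\begin{align}
\det( \Sigma + H_\cA H_\cA^{\sf T}) = O\big( P^{-\sum_{l \leq (a-M)^+} \gamma_l} \big).
\end{align}
For the denominator, take the columns $l \leq a$ of $F_\cA D$ for which $\theta_l = \gamma_l$, and in (A) complete them with columns of $P^{-1/2}I$. This minor shows that $\det \Sigma \geq c' P^{-\sum_{l \leq a}\gamma_l}$ with $c'>0$. Substituting in (\ref{Eq:CutSet}) gives $\sum_{k \in \cA} d_k \leq \beta(a)$.

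We also verify the benchmarks of Section~\ref{Section:Main}. Without CSIT or feedback only the marginals matter, so we may make the rows of $G[t]$ independent. Then $\Phi$ is diagonal with entries of order $P^{-\theta_1}$, and the same computation gives $\sum_{k \in \cA} d_k \leq \gamma_1 \min\{M,a\}$. This is achieved by zero-forcing with respect to $H$ and time-sharing among sets of at most $M$ receivers. With instantaneous CSIT, inverting the corresponding rows of $G[t]$ achieves the trivial bounds $\min\{M,a\}$.

\subsection{Theorem~\ref{THM:Coherent}}

We use an extremal inequality of the type in~\cite{VV,VC16}. It depends on the correlation only through an additive constant.

\begin{lemma}
\label{Lemma:Extremal}
Let the rows of $G$ be nondegenerate Gaussian vectors with any joint law, and let $(U,X)$ be independent of $(G,Z)$. There is a constant $c$, depending only on the law of $G$, such that
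\begin{align}
I(X;Y|U,G) \leq M\, I(X;Y_1|U,G) + c.
\end{align}
\end{lemma}

\begin{proof}
Let $G'$ have $M$ independent rows, each distributed as the first row of $G$. Let $Y' = G'X + P^{-1/2}Z'$, where $Z' \sim \mathcal{N}(0,I_M)$ and $G',Z'$ are independent of everything else. Then
\begin{align}
I(X;Y|U,G) \leq {} & I(X;Y'|U,G') \nonumber \\
& + I(X;Y|Y',U,G,G').
\end{align}
The entries of $Y'$ are independent given $(U,X,G')$, so the first term is at most $M I(X;Y_1|U,G)$. Put $E = G(G')^{-1}$. Since $Y - EY' = P^{-1/2}(Z - EZ')$, the second term is at most $c = \frac{1}{2}\mathbb{E}\log\det(I + EE^{\sf T})$. This is finite because $\log|\det G'|$ is integrable.
\end{proof}

Let $U_t = (W_1,Y_1^{t-1},G^{t-1})$ and $\phi_t = I(X[t];Y_1[t] | U_t,G[t])$. By Fano's inequality,
\begin{align}
n(R_1 - \epsilon_n) & \leq \sum_t I(U_t;Y_1[t] | G[t]) \nonumber \\
& = \sum_t \big( I(X[t];Y_1[t]|G[t]) - \phi_t \big) \nonumber \\
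& \leq n\big( \hP + O(1) \big) - \sum_t \phi_t.
\end{align}
Giving $W_1$ and all outputs to the other receivers, and applying Lemma~\ref{Lemma:Extremal}, we get
\begin{align}
n\Big( \sum_{k \geq 2} R_k - \epsilon_n \Big) & \leq \sum_t I(X[t];Y[t] | U_t,G[t]) \nonumber \\
& \leq M \sum_t \phi_t + nc.
\end{align}
Therefore $M d_1 + \sum_{k \geq 2} d_k \leq M$. Adding the $K$ versions of this bound gives the upper bound in (\ref{Eq:Coherent}).

\section{Achievability Proofs}
\label{Section:Achievability}

For invertible $F$, all three models have the form
\begin{align}
Y[t] = H X[t] + F S[t].
\end{align}
With fading, $S = D \Xi X + P^{-1/2}F^{-1}Z$, and with correlated noise, $S = DZ$. After each time instant the transmitter has an estimate $\hat{S}$ of $S$. With delayed CSIT it is $F^{-1}(G-H)X$, and with output feedback it is $S$ itself.

Let $\gamma_l = \min\{\theta_l,1\}$ in (A) and (B), and $\gamma_l = \theta_l$ in (C). In (C), we replace the infinite $\gamma_l$ by a finite number larger than $K\gamma_1$ and all finite exponents. This does not change $\cD(\gamma)$. Set
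\begin{align}
\gamma_0 = 0, \qquad \sigma_l = P^{-\gamma_l/2}, \qquad \delta_s = \gamma_{s+1} - \gamma_s.
\end{align}
Substituting $\gamma_l = \sum_{s<l} \delta_s$ in (\ref{Eq:Beta}) gives
\begin{align}
\label{Eq:Levels}
\beta(a) = \sum_{s=0}^{K-1} \delta_s \min\{ M, (a-s)^+ \}.
\end{align}
We call a time instant \emph{typical} if, for all $l$,
\begin{align}
\label{Eq:Typical}
|\hat{S}_l| \leq \sigma_l \log P, \qquad |S_l - \hat{S}_l| \leq \sigma_K \log P.
\end{align}
By the Gaussian tail bound, this has probability $1-o(1)$ uniformly over inputs with $\|X\| \leq 1$. Informally, amplitudes between $\sigma_{s+1}$ and $\sigma_s$ are disturbed only along the first $s$ columns of $F$.

\subsection{A scheme over a finite field}

Let $p$ be prime, and let $V \in \Fp^{K \times K}$ have columns $V_1,\ldots,V_K$. Consider at most $p$ channel uses, each use $u$ having a \emph{type} $s(u) \in \{0,\ldots,K-1\}$. For each $j$, let $\cU_j$ be a set of uses of type less than $j$. In use $u$, receiver ${\sf Rx}_k$ observes the $k$th entry of
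\begin{align}
\label{Eq:Template}
y(u) = \sum_{j:\, u \in \cU_j} V_j\, x_j(u) + \sum_{l \leq s(u)} V_l\, e_l(u).
\end{align}
The $x_j(u)$ are inputs. The disturbances $e_l(u)$ are arbitrary and may depend on the inputs. The uses occur in decreasing order of type, and the transmitter learns the disturbances of one type before the next type begins.

\begin{lemma}
\label{Lemma:Field}
Suppose that all leading principal minors of $V$ are nonzero, and that $b_j = |\cU_j|$ satisfies $b_1 \geq \cdots \geq b_K$. Then the transmitter can deliver any $b_k$ symbols of $\Fp$ to ${\sf Rx}_k$ without error, simultaneously for all $k$.
\end{lemma}

As an example, let $K=5$, and take three uses of type $2$ and two of type $0$, each with one input. To deliver $w \in \Fp^5$, the transmitter computes $v = V^{-1}w$ and sends $v_3,v_4,v_5$ along $V_3,V_4,V_5$ in the disturbed uses. For $l=1,2$ it then sends $v_l - \sum_u e_l(u)$ along $V_l$. The five outputs add up to $Vv = w$, so two undisturbed uses have served five receivers.

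\begin{proof}
Define $z_j(u)$ to be $x_j(u)$ if $u \in \cU_j$, to be $e_j(u)$ if $s(u) \geq j$, and to be $0$ otherwise. The first two cases are disjoint, and $y(u) = Vz(u)$. Choose distinct $\lambda_u \in \Fp$, and put $\hat{z}_j(i) = \sum_u \lambda_u^{i-1} z_j(u)$ with $0^0=1$. For $1 \leq i \leq b_k$, receiver ${\sf Rx}_k$ computes
\begin{align}
\label{Eq:Decode}
\sum_u \lambda_u^{i-1} y_k(u) = \sum_{j=1}^K V_{kj}\, \hat{z}_j(i).
\end{align}
We must make this equal to its $i$th message symbol $w_k(i)$.

Fix $i$, and let $k_i$ be the largest $k$ with $b_k \geq i$. The requirements for this $i$ concern receivers $1,\ldots,k_i$, and the leading $k_i \times k_i$ block of $V$ is invertible. They are therefore equivalent to prescribing each $\hat{z}_j(i)$ with $j \leq k_i$ as a linear function of the messages and of the $\hat{z}_{j'}(i)$ with $j' > k_i$. Now $j \leq k_i$ if and only if $i \leq b_j$. So for each $j$, the values $\hat{z}_j(1),\ldots,\hat{z}_j(b_j)$ are prescribed by the messages and the sequences $z_{j'}$ with $j'>j$.

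The transmitter chooses $x_K,\ldots,x_1$ in this order, and it chooses $x_j$ just before the uses of type $j-1$. At that moment all uses of type at least $j$ are over. It thus knows $z_{j'}$ for every $j'>j$, and it knows $z_j$ outside $\cU_j$. The $b_j$ prescribed values form an invertible Vandermonde system in the unknowns $x_j(u)$, $u \in \cU_j$. None of these uses has yet occurred, so the solution can be sent.
\end{proof}

\subsection{Emulating every finite-field channel}

Let $m = K(M+K)$, and associate an indeterminate $\mathsf{h}_{kj}$ or $\mathsf{f}_{kl}$ with each entry of $(H,F)$. For a prime $p$, put
\begin{align}
& N = p^m, \qquad N' = (p+1)^m, \qquad B = (M+K)p, \nonumber \\
& \eta = \frac{N \log p}{(N'+1)\log B}.
\end{align}
Note that $\eta<1$, and $\eta \rightarrow 1$ as $p \rightarrow \infty$. We call $(H,F)$ \emph{generic} if for every prime $p$ there is $\kappa>0$ such that
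\begin{align}
\label{Eq:Diophantine}
|\mathsf{y}(H,F)| \geq \kappa\, Q^{-N'}
\end{align}
for every $Q \geq 1$ and every nonzero integer polynomial $\mathsf{y}$ with degree at most $p$ in each indeterminate and coefficients of magnitude at most $Q$. All minors of a generic $[H,\;F]$ are nonzero, and relabeling the receivers preserves genericity.

We use the following theorem of Kleinbock and Margulis~\cite{KM}. Let $g_1,\ldots,g_L$ be real analytic on $\mathbb{R}^m$, with $1,g_1,\ldots,g_L$ linearly independent over $\mathbb{R}$. Then for almost every $x$ and every $\epsilon>0$, only finitely many $(q_0,q) \in \mathbb{Z} \times (\mathbb{Z}^L \setminus \{0\})$ satisfy $|q_0 + \sum_i q_i g_i(x)| \leq \|q\|_\infty^{-L-\epsilon}$.

Apply this to the $L = N'-1$ nonconstant monomials, with $\epsilon=1$. Almost no point is a root of a nonzero integer polynomial, so the finitely many exceptions can be absorbed in $\kappa$. Hence almost every $(H,F)$ is generic.

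\begin{lemma}
\label{Lemma:Emulation}
Let $(H,F)$ be generic and let $p$ be prime. For large $P$ there are integers $\ell_0,\ldots,\ell_{K-1}$ with
\begin{align}
\label{Eq:Count}
N \ell_s \log p = \big( \eta\, \delta_s + o(1) \big) \hP
\end{align}
and the following property. For every $s$ and every pair $(\bar{H},\bar{F}) \in \Fp^{K \times M} \times \Fp^{K \times K}$, one typical time instant provides $\ell_s$ uses of the type-$s$ channel
\begin{align}
\label{Eq:Emulated}
y = \bar{H} x + \sum_{l \leq s} \bar{F}_l\, e_l
\end{align}
over $\Fp$, where $\bar{F}_l$ is the $l$th column of $\bar{F}$. The transmitter chooses all inputs freely, and $\|X\| \leq 1$. After the instant it knows all the disturbances $e_l$, together with an offset message of at most
\begin{align}
\label{Eq:Offset}
\big( K \gamma_K (1-\eta) + o(1) \big) \hP
\end{align}
bits. From $Y_k$ and the offset message, ${\sf Rx}_k$ can compute its entry of every output (\ref{Eq:Emulated}).
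\end{lemma}

\begin{proof}
Call $s$ \emph{active} if $\delta_s>0$. For inactive $s$ we set $\ell_s=0$, and sums over $s$ below include only active $s$. For active $s$, let $\ell_s$ be the largest integer such that $Q_s = B^{\ell_s}$ satisfies
\begin{align}
Q_s^{N'+1} \leq \frac{\sigma_s}{\sigma_{s+1} (\log P)^3}.
\end{align}
This gives (\ref{Eq:Count}). Put $\Delta_s = \sigma_{s+1} (\log P)^2 Q_s^{N'}$. Consider the integer polynomials $\mathsf{y}$ with degree at most $p$ in each indeterminate and coefficients in $[0,Q_s)$. By the choice of $Q_s$ and by (\ref{Eq:Diophantine}), they satisfy
\begin{align}
|\Delta_s \mathsf{y}(H,F)| &= O(\sigma_s/\log P), \label{Eq:Peak} \\
|\Delta_s (\mathsf{y}-\mathsf{y}')(H,F)| &\geq \kappa\, \sigma_{s+1} (\log P)^2, \quad \mathsf{y} \neq \mathsf{y}'. \label{Eq:Distance}
\end{align}

\noindent {\bf Modulation}: Let $\mathcal{P}_s$ be the set of polynomials $\mathsf{x} = \sum_{i=0}^{\ell_s-1} B^i \mathsf{x}^{(i)}$ in which each digit $\mathsf{x}^{(i)}$ has degree less than $p$ in each indeterminate and coefficients in $\{0,\ldots,p-1\}$. Evaluation modulo $p$ is a bijection between such digits and functions $\Fp^m \rightarrow \Fp$. Hence for each antenna $j$ there is a unique $\mathsf{x}_{sj} \in \mathcal{P}_s$ such that $\mathsf{x}_{sj}^{(i)}(\bar{H},\bar{F})$ is the desired $j$th input to the $i$th type-$s$ use of $(\bar{H},\bar{F})$, for all $i$ and all $(\bar{H},\bar{F})$. Antenna $j$ sends
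\begin{align}
X_j = \sum_s \Delta_s \mathsf{x}_{sj}(H,F).
\end{align}
By (\ref{Eq:Peak}), $\|X\| \leq 1$ for large $P$.

\noindent {\bf Quantization}: Let $\Lambda = \lceil \sigma_s \log P/\sigma_{s+1} \rceil$. Round the numbers $\Delta_s \mathsf{e}(H,F)/\sigma_{s+1}$, $\mathsf{e} \in \mathcal{P}_s$, to the nearest integers. By (\ref{Eq:Peak}) and (\ref{Eq:Distance}), for large $P$ we obtain $p^{N\ell_s}$ distinct integers in $[-\Lambda,\Lambda]$. A translate of this set by a uniform integer in $[-2\Lambda,2\Lambda]$ contains a given integer of $[-\Lambda,\Lambda]$ with probability $p^{N\ell_s}/(4\Lambda+1)$. By the union bound, some choice of
\begin{align}
\label{Eq:Translates}
\big\lceil (4\Lambda+1)\, p^{-N\ell_s} \ln(2\Lambda+2) \big\rceil
\end{align}
translates covers all integers in $[-\Lambda,\Lambda]$. Fix such a choice, and let $\mathcal{T}_s$ be the set of these shifts multiplied by $\sigma_{s+1}$. Every real number of magnitude at most $\sigma_s \log P$ is then within $\sigma_{s+1}$ of $\Delta_s \mathsf{e}(H,F) + \tau$, for some $\mathsf{e} \in \mathcal{P}_s$ and $\tau \in \mathcal{T}_s$.

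The transmitter applies this to $\hat{S}_l$ and its successive remainders, for the active $s \geq l$ in increasing order. Since $\sigma_{s+1}=\sigma_s$ for inactive $s$, condition (\ref{Eq:Typical}) gives
\begin{align}
S_l = \sum_{s \geq l} \big( \Delta_s \mathsf{e}_{sl}(H,F) + \tau_{sl} \big) + O(\sigma_K \log P).
\end{align}
The offset message lists the $\tau_{sl}$. By (\ref{Eq:Count}) and (\ref{Eq:Translates}), each takes $((1-\eta)\delta_s + o(1)) \hP$ bits. Summing over $s$ and $l$ gives (\ref{Eq:Offset}).

\noindent {\bf Demodulation}: Define the polynomials
\begin{align}
\label{Eq:Received}
\mathsf{y}_{sk} = \sum_{j=1}^M \mathsf{h}_{kj} \mathsf{x}_{sj} + \sum_{l \leq s} \mathsf{f}_{kl} \mathsf{e}_{sl}.
\end{align}
They have degree at most $p$ in each indeterminate. Each coefficient is a sum of at most $M+K$ integers whose base-$B$ digits are less than $p$. There are no carries, so the coefficients lie in $[0,Q_s)$ and (\ref{Eq:Received}) holds digit by digit.

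After subtracting $\sum_s \sum_{l \leq s} F_{kl}\tau_{sl}$, receiver ${\sf Rx}_k$ holds
\begin{align}
\sum_s \Delta_s \mathsf{y}_{sk}(H,F) + O(\sigma_K \log P).
\end{align}
It recovers the $\mathsf{y}_{sk}$ in increasing order of $s$, subtracting each in turn. This succeeds because, by (\ref{Eq:Peak}), the terms after $s$ add up to $O(\sigma_{s+1}\log P)$, which is less than half the distance in (\ref{Eq:Distance}). Finally, the receiver evaluates the $i$th digit of $\mathsf{y}_{sk}$ at $(\bar{H},\bar{F})$ modulo $p$. By (\ref{Eq:Received}), the result is the $k$th entry of (\ref{Eq:Emulated}) with $e_l = \mathsf{e}_{sl}^{(i)}(\bar{H},\bar{F})$.
\end{proof}

If some $|\hat{S}_l|$ exceeds the bound in (\ref{Eq:Typical}), the transmitter continues with arbitrary disturbances and offsets. The power constraint holds regardless.

\subsection{Theorems~\ref{THM:Noncoherent} and~\ref{THM:Noise}}
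\label{Section:Assembly}

If $\gamma_1=0$ the region is the origin, so assume $\gamma_1>0$. Let $d \in \cD(\gamma)$, and label the receivers so that $d_1 \geq \cdots \geq d_K$. For a positive integer $\nu$, set
\begin{align}
b_k = \lfloor \nu d_k \rfloor, \qquad n_s = \lceil \nu \delta_s \rceil.
\end{align}

\noindent {\bf Assigning antennas}: Take $n_s$ uses of type $s$, for each $s$. We claim that there are sets $\cU_j$ of uses of type less than $j$, with $|\cU_j| = b_j$, such that each use lies in at most $M$ of the sets. Form a network with an edge of capacity $b_j$ from a source to each $j$, a unit edge from $j$ to each use of type less than $j$, and an edge of capacity $M$ from each use to a sink. A cut that leaves the indices in $\cA$ on the source side has capacity at least
\begin{align}
\sum_{j \notin \cA} b_j + \sum_s n_s \min\big\{ M, |\{ j \in \cA : j>s \}| \big\}.
\end{align}
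At least $(|\cA|-s)^+$ elements of $\cA$ exceed $s$. By (\ref{Eq:Levels}), the second sum is at least $\nu \sum_{j \in \cA} d_j \geq \sum_{j \in \cA} b_j$. An integral flow of value $\sum_j b_j$ therefore exists, and it defines the sets $\cU_j$.

\noindent {\bf Matching matrices}: Fix a prime $p \geq \sum_s n_s$. For $\bar{V} \in \Fp^{K \times (K+M)}$, let $V$ consist of its first $K$ columns. In a use $u$, the indices $j$ with $u \in \cU_j$ number at most $M$ and all exceed $s(u)$. We can thus fix a permutation $\pi_u$ of the $K+M$ columns that turns $\bar{V}$ into a pair $(\bar{H},\bar{F})$ in which these $V_j$ are columns of $\bar{H}$, and $V_1,\ldots,V_{s(u)}$ are the first columns of $\bar{F}$. With the remaining inputs set to zero, (\ref{Eq:Emulated}) becomes (\ref{Eq:Template}).

As $\bar{V}$ runs through all $N$ matrices, so does $\pi_u(\bar{V})$. Running Lemma~\ref{Lemma:Field} once for every $\bar{V}$ therefore takes exactly $n_s$ type-$s$ uses of every pair $(\bar{H},\bar{F})$. A \emph{batch} consists of
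\begin{align}
\rho = \min_{s:\, \delta_s>0} \lfloor \ell_s/n_s \rfloor
\end{align}
runs for every $\bar{V}$. Runs in which $V$ has a vanishing leading principal minor stay idle. Choosing the diagonal entries of $V$ last and in order, we see that the fraction of runs that are not idle is $(1-1/p)^K$. By (\ref{Eq:Count}), a batch delivers to ${\sf Rx}_k$
\begin{align}
\Big( \eta\, (1-1/p)^K\, b_k \min_{s:\, \delta_s>0} \frac{\delta_s}{n_s} + o(1) \Big) \hP
\end{align}
bits. Transmission takes place in frames of two phases.

\noindent {\bf Phase 1}: This phase lasts $T$ instants and carries $T-K+1$ batches. Batch $i$ takes its type-$s$ uses from instant $i+K-1-s$. No two batches share a use, and each batch meets its types in decreasing order at successive instants, as Lemma~\ref{Lemma:Field} requires.

\noindent {\bf Phase 2}: The transmitter sends the $T$ offset messages to all receivers. It uses only its first antenna, with equally spaced points in $[-1,1]$ at distance $\sigma_1 (\log P)^2$. Since $H_{k1} \neq 0$ and the disturbance is $O(\sigma_1 \log P)$, a typical instant conveys $(\gamma_1 + o(1))\hP$ bits. By (\ref{Eq:Offset}), for large $P$ it suffices to use
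\begin{align}
T' = \lfloor T K \gamma_K (1-\eta)/\gamma_1 \rfloor + 1
\end{align}
instants.

\noindent {\bf Decoding}: Each receiver reads the offset messages, demodulates Phase~1 as in Lemma~\ref{Lemma:Emulation}, and computes (\ref{Eq:Decode}) for every run. It is correct whenever all $T+T'$ instants are typical, which has probability $1-o(1)$.

Successive frames form a memoryless channel. Under independent uniform inputs, Fano's inequality shows that the mutual information between the bits of ${\sf Rx}_k$ and its estimate of them is a fraction $1-o(1)$ of their number. Independent random outer codes achieve these rates for all receivers simultaneously. Hence the GDoF
\begin{align}
\frac{T-K+1}{T+T'}\; \eta\, (1-1/p)^K\, b_k \min_{s:\, \delta_s>0} \frac{\delta_s}{n_s}
\end{align}
is achievable for every $k$. Letting $T \rightarrow \infty$, then $p \rightarrow \infty$, and then $\nu \rightarrow \infty$, this tends to $d_k$.

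\subsection{Theorem~\ref{THM:Coherent}}

Here $\gamma_1 = \cdots = \gamma_r = 0$ and $\gamma_{r+1} = \cdots = \gamma_K = 1$, so Lemma~\ref{Lemma:Emulation} provides only uses of type $r$, with $\delta_r=1$. We obtain uses of type $0$ by multicasting. Let the first antenna send equally spaced points in $[-1,1]$ at distance $P^{-1/2}(\log P)^2$. Receiver ${\sf Rx}_k$ knows $G_{k1}[t]$, whose magnitude exceeds $1/\log P$ with probability $1-o(1)$. One instant thus conveys $(1-o(1))\hP$ bits to all receivers with probability $1-o(1)$. A multicast symbol $x \in \Fp$ serves as a type-$0$ use with one input and any desired column $V_j$, because ${\sf Rx}_k$ can compute $V_{kj}x$.

Apply Lemma~\ref{Lemma:Field} with $b_k = M$ for all $k$, with $K-r$ uses of type $r$, and with $rM$ uses of type $0$. The sets $\cU_1,\ldots,\cU_r$ partition the uses of type $0$. The sets $\cU_{r+1},\ldots,\cU_K$ are the $K-r$ cyclic shifts of $M$ consecutive uses of type $r$. This is possible since $M \leq K-r$, and each use of type $r$ lies in exactly $M$ sets.

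Match the type-$r$ uses as in Section~\ref{Section:Assembly}, with $\rho = \lfloor \ell_r/(K-r) \rfloor$. Phase~1 carries one batch in each of its $T$ instants. Phase~2 multicasts the inputs of the type-$0$ uses and the offset messages. As $T \rightarrow \infty$, the sum DoF achieved is at least
\begin{align}
\frac{\eta\, (1-1/p)^K MK/(K-r)}{1 + \eta\, rM/(K-r) + K(1-\eta)}.
\end{align}
As $p \rightarrow \infty$, this tends to $MK/(K + r(M-1))$, which completes the proof. Each receiver has used only its own channel gains.

\section{Conclusion and Future Directions}
\label{Section:Conclusion}

For almost all real broadcast channels with single-antenna receivers, we showed that delayed knowledge of spatially correlated noise, or of spatially correlated fading unknown to the receivers, achieves the entire cut-set GDoF region. For receivers that know the fading and $K>M$, we found the largest sum DoF that correlation among fixed nondegenerate Gaussian channel vectors can provide. The bounds of Theorem~\ref{THM:Coherent} do not meet when $r \geq 2$ and $M \geq 2$, and this case remains open.

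As with other uses of real interference alignment, the required SNR is very large and depends on Diophantine properties of the channel. We do not know whether the same regions are achievable for rational matrices in general position, or by linear feedback codes. Another direction is to extend the results to distributed transmitters, as in the interference channel of~\cite{VC16}.

\begin{thebibliography}{99}

\bibitem{MAT}
M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{VV}
C.~S. Vaze and M.~K. Varanasi, ``The degrees of freedom region and interference alignment for the MIMO interference channel with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{VMA}
A.~Vahid, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Capacity results for binary fading interference channels with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.

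\bibitem{YKGY}
S.~Yang, M.~Kobayashi, D.~Gesbert, and X.~Yi, ``Degrees of freedom of time correlated MISO broadcast channel with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, 2013.

\bibitem{VC16}
A.~Vahid and R.~Calderbank, ``When does spatial correlation add value to delayed channel state information?'' in \emph{Proc. IEEE ISIT}, 2016. arXiv:1606.07036.

\bibitem{VC19}
A.~Vahid and R.~Calderbank, ``Throughput region of spatially correlated interference packet networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019. arXiv:1710.04588.

\bibitem{Dueck}
G.~Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Information and Control}, vol.~46, no.~1, 1980.

\bibitem{SW}
O.~Shayevitz and M.~Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{GLSW}
M.~Gastpar, A.~Lapidoth, Y.~Steinberg, and M.~Wigger, ``Coding schemes and asymptotic capacity for the Gaussian broadcast and interference channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014. arXiv:1003.6082.

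\bibitem{AMF}
E.~Ardestanizadeh, P.~Minero, and M.~Franceschetti, ``LQG control approach to Gaussian broadcast channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~8, 2012. arXiv:1102.3214.

\bibitem{Motahari}
A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{CJ}
V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{NW}
U.~Niesen and P.~Whiting, ``The degrees of freedom of compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~8, 2012.

\bibitem{SA}
I.~Shomorony and A.~S. Avestimehr, ``Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

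\bibitem{Nazer}
B.~Nazer, M.~Gastpar, S.~A. Jafar, and S.~Vishwanath, ``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.

\bibitem{CS}
G.~Caire and S.~Shamai, ``On the achievable throughput of a multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.

\bibitem{KM}
D.~Y. Kleinbock and G.~A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Annals of Mathematics}, vol.~148, no.~1, pp.~339--360, 1998.

\end{thebibliography}

\end{document}
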